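\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[T1]{fontenc}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\DD}{\mathbb D}
\newcommand{\Lscr}{\mathcal L}
\newcommand{\Iscr}{\mathcal I}
\newcommand{\Oscr}{\mathcal O}
\newcommand{\Mscr}{\mathcal M}
\newcommand{\Kscr}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\Large\bf Stabilization beyond the accumulation point for a heat equation with advection and memory using one moving point source}
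\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Abstract}\vspace{2mm}

\parbox{5.2in}{\noindent
We consider heat transfer with Fourier conduction, exponentially fading memory and advection in a smooth, bounded, insulated domain of $\RR^d$. The flow is either smooth, incompressible and tangent to the boundary, or a constant flow through an interval. The initial memory lies in a closed subspace of $H^2$ and may be zero. The spectrum accumulates at a point $-\omega_0$, and $\omega_0$ limits the decay rates that fixed actuators can produce. We show that one scalar input, applied through a moving point source, can remove this limit. For a periodic path, a rate larger than $\omega_0$ is attainable if and only if the time spent by the path in each subset of the domain is at least a constant times the volume of that subset. In that case every rate is attainable by a bounded sampled-data feedback. When $d=1$ we exclude a countable set of periods, and a sweep at constant speed suffices. When $d\geq2$ no period is excluded, and the path must be space-filling. If the velocity field is also real analytic near one point, then a source following a Peano or Hilbert curve brings the temperature and the memory exactly to zero within three sweeps of any prescribed duration. For $d\geq2$ the H\"older exponent $1/d$ of this curve is optimal. Finitely many actuators with integrable profiles, moving or not, cannot exceed the rate $\omega_0$.}
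\end{center}

\noindent
{\bf Keywords}. Heat equation with memory, moving point control, null controllability, occupation measure, propagation of smallness, rapid stabilization, space-filling curve

\section{Introduction}

\ \ \ In a material with memory, past temperature gradients contribute to the present heat flux \cite{Nu}. Suppose that the diffusivity is $\eta$ and the memory kernel is $\gamma e^{-\kappa t}$. Then disturbances of short wavelength are not damped arbitrarily fast. They relax at the rate $\omega_0=\kappa+\gamma/\eta$, and $-\omega_0$ is an accumulation point of eigenvalues. Sistla and Natarajan \cite{SN} studied such a model on an insulated interval, with advection and with one scalar input acting through a fixed profile. They proved that LQR designs based on Galerkin approximations achieve every decay rate below $\omega_0$, under a Hautus condition on the profile. They also proved that no bounded feedback achieves a rate above $\omega_0$.

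The same restriction appears in \cite{SAMN} for a model without advection. The stabilization results in \cite{AM,KMR} also give rates that are limited by the kernel. This reflects a lack of controllability. Equations with memory cannot in general be driven to rest from the boundary or from a fixed subdomain \cite{GI,HP,IP}, see \cite{SV} for recent results on space-dependent kernels.

Controllability can be recovered by moving the control. Chaves-Silva, Rosier and Zuazua \cite{CRZ} proved this for a system of viscoelasticity, and Chaves-Silva, Zhang and Zuazua \cite{CZZ} for heat equations with a memory term of order zero. For such memory terms with analytic kernels, Wang, Zhang and Zuazua \cite{WZZ} characterized the space-time sets from which the equation is observable. In these works the input is an arbitrary function on a moving region, so there are infinitely many inputs. The closest result for a scalar input is due to Martin, Rosier and Rouchon \cite{MRR}. They treat the structurally damped wave equation on the circle, which corresponds to $\kappa=0$ and no advection. Using the moment method, they steer data in $H^{s+2}\times H^s$, $s>9/2$, to rest by a point source moving at constant speed. For parabolic equations without memory, moving sensors and actuators are studied in \cite{AKR,CZ,Kh1,Kh2}. We know of no result in dimension $d\geq2$ in which finitely many inputs drive a heat equation of the present type to rest, or produce a decay rate above $\omega_0$.

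Our objective is to decide when finitely many scalar inputs can overcome the bound $\omega_0$. We treat the model of \cite{SN} and its analogue in smooth domains of any dimension, with an incompressible flow tangent to the boundary. The initial memory lies in a closed subspace of $H^2$. This includes all $L^2$ initial temperatures for the original integro-differential equation. There are three results.
\begin{enumerate}
\item Actuators whose profiles stay bounded in $L^1$ cannot produce a rate above $\omega_0$, however they move. Point sources can do so only if their paths fill the domain, see Proposition~\ref{pr:nec}.
\item For one point source on an arbitrary measurable periodic path, either no rate above $\omega_0$ is attainable or every rate is. The second case occurs exactly when the occupation measure of the path dominates a positive multiple of Lebesgue measure, see Theorem~\ref{th:stab}. For $d=1$ we assume that the period avoids a countable set.
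\item If the path is a Peano or Hilbert curve and the velocity field is analytic near one point, then the temperature and the memory can be driven exactly to zero in three sweeps, see Theorem~\ref{th:null}. The duration of a sweep is arbitrary.
\end{enumerate}

The mechanism is as follows. Up to compact terms, the slow part of the state obeys $\dot\zeta=-\omega_0\zeta+u(t)\delta_{p(t)}$, where $p$ is the path. If $p$ carries length to volume, then $u\mapsto\int u(t)\delta_{p(t)}\dd t$ maps $L^2$ in time onto $L^2$ in space. So one input can cancel infinitely many slow modes. The harder step is to control the fast part exactly from the graph of $p$. For $d\geq2$ this graph has codimension one in space-time, and the size of such a set does not by itself imply propagation of smallness, cf.\ \cite{GLMO,HWW}. We deduce propagation of smallness from the self-affinity of the graph and Siu's theorem on Lelong numbers \cite{Siu}. We also rewrite the fast part as a vector-valued heat equation without memory, which allows us to handle advection without eigenfunction expansions. Splitting off a parabolic part and concluding by compactness is an idea from \cite{LZ,BKL}. The iteration over shrinking time intervals follows \cite{LR,AEWZ}.

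Section~\ref{sec:model} describes the model and states two control problems. Section~\ref{sec:prop} studies the semigroup and defines solutions with a moving source. Section~\ref{sec:stab} characterizes the paths that permit rapid stabilization, and Section~\ref{sec:null} proves null controllability. The model of \cite{SN} is revisited in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes. Two classical estimates are extended to vector-valued functions in the appendix.

\noindent{\bf Notations and definitions}. Functions are complex valued. We write $L^2$ and $H^k$ for $L^2(\Omega)$ and $H^k(\Omega)$, and $(H^1)'$ for the antidual of $H^1$. The bounded operators from $X$ to $Y$ form the space $\Lscr(X,Y)$, and $\sigma(A)$ is the spectrum of $A$. The Lebesgue measure of $E$ is $|E|$. The open polydisc of radius $r$ about the origin is $\DD_r$, its dimension being clear from the context. The positive constants $C$ and $c$ may change from line to line.

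\section{System model and problem statement}\label{sec:model}

\ \ \ Fix $\eta,\gamma,\kappa>0$ and set $\beta=\gamma/\eta$ and $\omega_0=\kappa+\beta$. The following assumption on the domain $\Omega$ and the velocity field $\nu$ holds throughout.
\begin{framed}
\begin{assumption}\label{as:flow}
The set $\Omega\subset\RR^d$ is bounded, open and connected, with $C^\infty$ boundary and outer normal $\mathbf n$. One of the following holds:
\begin{itemize}
\item[(a)] $\nu\in C^\infty(\overline\Omega;\RR^d)$, $\operatorname{div}\nu=0$ in $\Omega$ and $\nu\cdot\mathbf n=0$ on $\partial\Omega$;
\item[(b)] $\Omega=(0,1)$ and $\nu$ is a positive constant.
\end{itemize}
\end{assumption}
\end{framed}
Case (b) is the setting of \cite{SN}. Let $p:[0,\infty)\to\RR^d$ be a Borel measurable path with period $T_0>0$. The temperature $y(\xi,t)$ and the memory $z(\xi,t)$ satisfy
\begin{equation}\label{eq:pde}
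\begin{aligned}
y_t+\operatorname{div}(\nu y-\eta\nabla y-\nabla z)&=u(t)\delta_{p(t)}&&\text{in }\Omega,\\
z_t&=-\kappa z+\gamma y&&\text{in }\Omega,\\
(\nu y-\eta\nabla y-\nabla z)\cdot\mathbf n&=0&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
The input $u$ is scalar. The source has no effect when $p(t)\notin\Omega$, and accordingly functions on $\Omega$ are extended by zero. If $z(0)=0$, then $z(t)=\gamma\int_0^te^{-\kappa(t-s)}y(s)\dd s$ and \eqref{eq:pde} is the heat equation with memory.

Define $L\in\Lscr(H^1,(H^1)')$ and $G\in\Lscr(L^2,(H^1)')$ by
$$
\langle Lf,g\rangle=\int_\Omega\nabla f\cdot\nabla\overline g\dd\xi,\qquad
\langle Gf,g\rangle=\int_\Omega f\,\nu\cdot\nabla\overline g\dd\xi,
$$
and let $\Lambda=I+L$. In $L^2$, the operator $-L$ is the Neumann Laplacian, with domain $D(L)=\{f\in H^2\mid\partial_{\mathbf n}f=0\}$. The weak form of the first and third lines of \eqref{eq:pde} is $\dot y=-L(\eta y+z)+Gy+u\delta_p$.

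We define a Hilbert space $Z\subset(H^1)'$. In case (a), $Z=L^2$. In case (b), $Z=L^2\oplus\CC\delta_0\oplus\CC\delta_1$, with the inner product of $L^2\times\CC^2$. The $L^2$ component of $b\in Z$ is denoted by $b_\Omega$. Integration by parts shows that $G\in\Lscr(H^1,Z)$. We take $z$ in $\Lambda^{-1}Z$, which equals $D(L)$ in case (a) and $H^2(0,1)$ in case (b). In place of $z$ we use the variable
$$
\zeta=y+\beta^{-1}\Lambda z,\qquad\text{so that}\qquad z=\beta\Lambda^{-1}(\zeta-y).
$$
The state is $x=(y,\zeta)\in X=L^2\times Z$, and $\|x\|_X$ is equivalent to $\|y\|_{L^2}+\|z\|_{H^2}$. In these variables \eqref{eq:pde} becomes
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot y&=-\eta Ly+Gy+\beta(y-\zeta)+z+u\delta_p,\\
\dot\zeta&=-\omega_0\zeta+Gy+(\omega_0+\eta)y+z+u\delta_p.
\end{aligned}
\end{equation}
With $u=0$, the right-hand side is a bounded operator from $V=H^1\times Z$ to $V'=(H^1)'\times Z$. Its part in $X$ is the state operator $A$. Solutions of \eqref{eq:sys} are defined in Section~\ref{sec:input}. We address two problems.

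\begin{framed}
\begin{problem}\label{pb:stab}
Given $\omega>0$, find $K_\omega\in\Lscr(X,L^2(0,T_0))$ such that, under the sampled-data feedback
$$
u(kT_0+s)=\big(K_\omega x(kT_0)\big)(s),\qquad 0<s<T_0,\quad k=0,1,\dots,
$$
the state remains in $X$ and $\|x(t)\|_X\leq Ce^{-\omega t}\|x(0)\|_X$ for all $t\geq0$ and $x(0)\in X$.
\end{problem}
\begin{problem}\label{pb:null}
Given $T>0$, find $K\in\Lscr(X,L^2(0,T))$ such that, for every $x(0)\in X$, the input $u=Kx(0)$ gives $y(T)=z(T)=0$.
\end{problem}
\end{framed}
We say that $p$ \emph{sweeps} $\Omega$ if there exists $c>0$ such that
\begin{equation}\label{eq:sweep}
\big|\{t\in[0,T_0)\mid p(t)\in E\}\big|\geq c\,|E|\qquad\text{for all Borel sets }E\subset\Omega.
\end{equation}
The left-hand side, as a function of $E$, is the \emph{occupation measure} of $p$.

\section{Properties of the state operator and the moving source}\label{sec:prop}

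\ \ \ In Section~\ref{sec:semi} we describe the semigroup generated by $A$ up to compact terms. In Section~\ref{sec:input} we use this description to define solutions of \eqref{eq:sys} in $X$.

\subsection{The semigroup and its adjoint}\label{sec:semi}

\ \ \ Write $A=A_0+E_1+E_2$, where $A_0(y,\zeta)=(-\eta Ly,-\omega_0\zeta)$ and $E_2(y,\zeta)=(Gy-\beta\zeta,0)$. Then $E_1\in\Lscr(V,X)$ and $E_2\in\Lscr(X,V')$. Hence $|\langle E_ix,x\rangle|\leq C\|x\|_V\|x\|_X$, and the form of $-A$ is continuous on $V$ and satisfies G\aa rding's inequality. So $A$ generates an analytic semigroup $\TT$ on $X$. Moreover, the resolvents $\mathcal R(\lambda)$ of $A$, $A^*$ and $A_0$ satisfy
\begin{equation}\label{eq:res}
|\lambda|\,\|\mathcal R(\lambda)\|_{\Lscr(X)}+|\lambda|^{1/2}\big(\|\mathcal R(\lambda)\|_{\Lscr(X,V)}+\|\mathcal R(\lambda)\|_{\Lscr(V',X)}\big)\leq C
\end{equation}
for large $|\lambda|$ in a sector of half-angle greater than $\pi/2$, see \cite[Section~3.6]{Ta}.

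For $w^0=(a^0,b^0)\in X$ we always write
$$
w(t)=\TT^*(t)w^0=(a(t),b(t)),\qquad\varphi(t)=a(t)+b_\Omega(t).
$$
Let $\iota:H^1\to Z$ be the adjoint of the embedding $Z\subset(H^1)'$. Thus $\iota f=f$ in case (a) and $\iota f=(f,f(0),f(1))$ in case (b). Let $G^*:Z\to(H^1)'$ be the adjoint of $G:H^1\to Z$. Then $G^*\iota f=\nu\cdot\nabla f$, and $G^*b$ coincides with $\nu\cdot\nabla b_\Omega$ as a distribution on $\Omega$. Transposing \eqref{eq:sys} gives, for $t>0$,
\begin{align}
\dot a&=-\eta La+G^*(\iota a+b)+\beta a+(\omega_0+\eta)b_\Omega-\beta\Lambda^{-1}\varphi,\label{eq:a}\\
\dot b&=-\omega_0b+\beta\iota(\Lambda^{-1}\varphi-a).\label{eq:b}
\end{align}
In particular,
\begin{equation}\label{eq:bO}
(\partial_t+\kappa)b_\Omega=-\beta(I-\Lambda^{-1})\varphi,
\end{equation}
and $\varphi_t=\eta\Delta\varphi+\nu\cdot\nabla\varphi+\eta(1-\Delta)b_\Omega$ in the sense of distributions on $\Omega$. Eliminating $b_\Omega$ we obtain
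\begin{equation}\label{eq:third}
(\partial_t+\kappa)(\partial_t-\nu\cdot\nabla)\varphi=\eta(\partial_t+\omega_0)\Delta\varphi\qquad\text{in }\Omega.
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:semi}
Let $\Pi(y,\zeta)=(0,\zeta)$ and $T>0$.
\begin{itemize}
\item[(i)] We have $\varphi(t)=e^{-\eta tL}a^0+e^{-\omega_0t}b^0_\Omega+g(t)$, where $g(0)=0$ and $\|\dot g(t)\|_{L^2}\leq Ct^{-1/2}\|w^0\|_X$ for $0<t\leq T$.
\item[(ii)] The map $w^0\mapsto\varphi(t)-e^{-\omega_0t}b^0_\Omega$ is an analytic function of $t>0$ with values in $\Lscr(X,H^1)$. The operator $\TT(t)-e^{-\omega_0t}\Pi$ is compact for $t>0$.
\item[(iii)] Every point of $\sigma(A)\setminus\{-\omega_0\}$ is an isolated eigenvalue.
\end{itemize}
\end{proposition}
\end{framed}
\begin{proof}
The resolvents of $A$ and $A_0$ differ by $(\lambda I-A)^{-1}(E_1+E_2)(\lambda I-A_0)^{-1}$. By \eqref{eq:res}, this has norm $O(|\lambda|^{-3/2})$ in $\Lscr(X)$. The contour integral formula for analytic semigroups then shows that the derivative of $\TT(t)-e^{tA_0}$ has norm $O(t^{-1/2})$. Taking adjoints gives (i).

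By \eqref{eq:res}, $\TT^*(t)$ is analytic in a sector with values in $\Lscr(X,V)$, and its norm there is $O(|t|^{-1/2})$ near zero. From \eqref{eq:b},
$$
b(t)=e^{-\omega_0t}b^0+\beta\iota\int_0^te^{-\omega_0(t-s)}\big(\Lambda^{-1}\varphi(s)-a(s)\big)\dd s,
$$
and the integral is analytic in $t$ with values in $H^1$. Since $H^1\subset L^2$ and $\iota$ are compact, (ii) follows.

Taking Laplace transforms in (ii), we find that $(\lambda I-A)^{-1}-(\lambda+\omega_0)^{-1}\Pi$ is compact for large real $\lambda$. The essential spectrum of $(\lambda I-A)^{-1}$ therefore lies in $\{0,(\lambda+\omega_0)^{-1}\}$. The complement of this set is connected, so the remaining spectrum consists of isolated eigenvalues. This proves (iii).
\end{proof}

\begin{framed}
\begin{lemma}\label{lm:basic}
(i) If $\varphi(t)=0$ for all $t>0$, then $w^0=0$.

\noindent(ii) Suppose that $\TT^*(T_0)w^0=\mu w^0$ with $\mu\neq0$. Then $\varphi(t)=\sum_ke^{\lambda_kt}\varphi_k$, where the sum is finite, the $\lambda_k$ are distinct eigenvalues of $A^*$ with $e^{\lambda_kT_0}=\mu$, and $\varphi_k\in C^\infty(\Omega)$.
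\end{lemma}
\end{framed}
\begin{proof}
(i) We have $b_\Omega=-a$, so $\dot a=-\kappa a$ by \eqref{eq:bO}. By \eqref{eq:b}, the vector $e=\iota a+b$ satisfies $\dot e=-\omega_0e$. Equation \eqref{eq:a} reduces to $\eta\Lambda a=G^*e$. The two sides decay at the different rates $\kappa$ and $\omega_0$, so both vanish. Thus $a=0$, $b_\Omega=0$ and $G^*b=0$. In case (b) the last identity forces the two boundary components of $b$ to vanish, because $\nu\neq0$.

(ii) Choose $\lambda$ with $e^{\lambda T_0}=\mu$. The function $e^{-\lambda t}w(t)$ is periodic, and its $k$th Fourier coefficient is zero or an eigenvector of $A^*$ for $\lambda_k=\lambda+2\pi ik/T_0$. Only finitely many coefficients are nonzero, since $\sigma(A^*)$ lies in a sector. By \eqref{eq:third},
$$
\eta(\lambda_k+\omega_0)\Delta\varphi_k=(\lambda_k+\kappa)(\lambda_k-\nu\cdot\nabla)\varphi_k.
$$
If $\lambda_k\neq-\omega_0$, then $\varphi_k$ is smooth by elliptic regularity. If $\lambda_k=-\omega_0$, then $\nu\cdot\nabla\varphi_k=-\omega_0\varphi_k$. In case (b), $\varphi_k$ is then a multiple of an exponential. In case (a), the flow $\Psi_s$ of $\nu$ preserves $\Omega$ and its volume, while $\varphi_k\circ\Psi_s=e^{-\omega_0s}\varphi_k$. Comparing $L^2$ norms gives $\varphi_k=0$.
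\end{proof}

\subsection{Solutions with a moving point source}\label{sec:input}

\ \ \ Suppose that $p$ sweeps $\Omega$. Let $\varrho:\Omega\to[c,\infty)$ be a Borel density of the absolutely continuous part of the occupation measure. Let $\mathcal N$ be a Borel set with $|\mathcal N|=0$ that carries the singular part. Define $\theta(t)=\varrho(p(t))^{-1/2}$ if $p(t)\in\Omega\setminus\mathcal N$, and $\theta(t)=0$ otherwise. Then $\theta$ is bounded and periodic, and
\begin{equation}\label{eq:occ}
\int_s^{s+T_0}\theta(t)^2f(p(t))\dd t=\int_\Omega f\dd\xi\qquad\forall f\in L^1(\Omega),\ \forall s\geq0.
\end{equation}
We use inputs of the form $u=\theta v$ with $v$ locally square integrable. This is no restriction if the occupation measure has a bounded density.

A function $F$ that is locally absolutely continuous in $t$ with values in $L^2$ has a representative that is continuous in $t$ for a.e.\ $\xi$. We always use this representative. By \eqref{eq:occ}, $\theta(t)F(p(t),t)$ is then well defined for a.e.\ $t$. On any bounded interval $\Iscr$ it satisfies
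\begin{equation}\label{eq:trace}
\int_\Iscr|\theta(t)F(p(t),t)|^2\dd t\leq\Big(1+\frac{|\Iscr|}{T_0}\Big)\int_\Omega\sup_{t\in\Iscr}|F(\xi,t)|^2\dd\xi.
\end{equation}

\begin{framed}
\begin{proposition}\label{pr:adm}
Let $p$ sweep $\Omega$ and let $T>0$. The formula
$$
(\Phi_t^*w^0)(s)=\theta(s)\varphi(p(s),t-s)
$$
defines operators $\Phi_t\in\Lscr(L^2(0,t),X)$ that are uniformly bounded for $0<t\leq T$. If $\varphi$ is replaced by the function $g$ of Proposition~\ref{pr:semi}, then the resulting operator is compact.
\end{proposition}
\end{framed}
\begin{proof}
Stein's maximal theorem for symmetric diffusion semigroups \cite[Chapter~III]{St} gives $\|\sup_{t>0}|e^{-tL}a^0|\|_{L^2}\leq C\|a^0\|_{L^2}$. Also,
$$
\Big\|\sup_{0<t<T}|g(t)|\Big\|_{L^2}\leq\int_0^T\|\dot g(t)\|_{L^2}\dd t\leq C\|w^0\|_X.
$$
Boundedness follows from Proposition~\ref{pr:semi}(i) and \eqref{eq:trace}. By Proposition~\ref{pr:semi}(ii) and the Arzel\`a--Ascoli theorem, $w^0\mapsto\dot g$ is compact into $C([\varepsilon,T];L^2)$ for every $\varepsilon>0$. By the bound on $\dot g$ it is compact into $L^1(0,T;L^2)$, which gives the last claim.
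\end{proof}

The solution of \eqref{eq:sys} for the input $u=\theta v$ is defined by transposition:
$$
x(t)=\TT(t)x(0)+\Phi_tv.
$$
The same estimate, started at time $s$, gives $\|x(t)-\TT(t-s)x(s)\|_X\leq C\|v\|_{L^2(s,t)}$ for $0\leq s\leq t\leq T$. Hence $x$ is continuous with values in $X$. For $w^0\in D(A^*)$, Fubini's theorem gives the weak formulation
$$
\frac{\mathrm d}{\mathrm dt}\langle x(t),w^0\rangle_X=\langle x(t),A^*w^0\rangle_X+u(t)\overline{(a^0+b^0_\Omega)(p(t))}.
$$
Taking $w^0=(f,0)$ and $w^0=\beta(-\Lambda^{-1}f,\iota\Lambda^{-1}f)$ with $f\in D(L)$, we recover the weak form of \eqref{eq:pde}.

\section{Controller design for arbitrary decay rates}\label{sec:stab}

\ \ \ We first derive a necessary condition for exceeding the rate $\omega_0$, valid for a large class of actuators. We then show that it is sufficient for one periodic point source.

\subsection{A necessary condition}

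\ \ \ In this subsection the source in \eqref{eq:pde} is replaced by
\begin{equation}\label{eq:source}
S(t)=\sum_{i=1}^{n_0}\big(u_i(t)\delta_{p_i(t)}+v_i(t)f_i(\cdot,t)\big).
\end{equation}
The paths $p_i$ are Borel measurable and need not be periodic. The profiles $f_i$ belong to $L^\infty(0,\infty;L^1(\Omega))$. We call the system \emph{open-loop $\omega$-stabilizable} if, for every $y^0\in L^2$, there are inputs $u_i,v_i$ and a function $y$ such that
\begin{equation}\label{eq:cost}
\int_0^\infty e^{2\omega t}\Big(\|y(t)\|_{L^2}^2+\sum_i\big(|u_i(t)|^2+|v_i(t)|^2\big)\Big)\dd t<\infty
\end{equation}
and the first two lines of \eqref{eq:pde} hold, with $y(0)=y^0$ and $z(0)=0$, when tested against $C_c^\infty(\Omega)$ and integrated in time. No boundary condition is imposed, so additional boundary controls are permitted.

\begin{framed}
\begin{proposition}\label{pr:nec}
Suppose that the system with the source \eqref{eq:source} is open-loop $\omega$-stabilizable for some $\omega>\omega_0$. Then there exists $c>0$ such that
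\begin{equation}\label{eq:nec}
\sum_{i=1}^{n_0}\int_0^\infty e^{-2(\omega-\omega_0)t}\,\mathbf 1_E(p_i(t))\dd t\geq c\,|E|
\end{equation}
for all Borel sets $E\subset\Omega$. In particular, point sources must be present, and their paths cannot all be locally H\"older continuous with an exponent greater than $1/d$.
\end{proposition}
\end{framed}
\begin{proof}
The admissible tuples $(y^0,y,u_i,v_i)$ form a closed subspace of a product of Hilbert spaces, and their projection onto $y^0\in L^2$ is surjective. By the open mapping theorem, we can choose the tuple so that the integral in \eqref{eq:cost} is at most $C\|y^0\|_{L^2}^2$.

Let $\alpha(\lambda)=\eta(\lambda+\omega_0)/(\lambda+\kappa)$. For $f\in C_c^\infty(\Omega)$, the Laplace transform $\hat y$ satisfies
\begin{equation}\label{eq:lap}
\int_\Omega\hat y(\lambda)\big(\lambda f-\alpha(\lambda)\Delta f-\nu\cdot\nabla f\big)\dd\xi=\int_\Omega y^0f\dd\xi+\int_0^\infty e^{-\lambda t}S(t)[f]\dd t,
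\end{equation}
where $S(t)[f]$ is the integral of $f$ with respect to $S(t)$. This holds for $\Re\lambda>0$, and by analytic continuation for $\Re\lambda>-\omega$, $\lambda\neq-\kappa$.

Fix $\chi\in C_c^\infty(\Omega)$. Let $y_n$ be the solution chosen above for $y^0=\overline\chi e^{-in\xi_1}$. For $\psi\in C_c^\infty(\Omega)$ set
$$
c_n(\psi,\lambda)=\int_\Omega\hat y_n(\lambda)\psi e^{in\xi_1}\dd\xi.
$$
Fix $0<r<\min\{\beta,\omega-\omega_0\}$. For every $\psi$ we have $c_n(\psi,\lambda)=O(1)$ as $n\to\infty$, uniformly on the circle $|\lambda+\omega_0|=r$. On this circle $\alpha$ and $1/\alpha$ are bounded, and \eqref{eq:lap} with $f=\psi e^{in\xi_1}$ gives
$$
\alpha(\lambda)n^2c_n(\psi,\lambda)=2in\,\alpha(\lambda)c_n(\partial_1\psi,\lambda)+in\,c_n(\nu_1\psi,\lambda)+O(1).
$$
Hence $c_n(\psi,\lambda)=O(n^{-1})$ for every $\psi$. Using the identity again gives $c_n(\psi,\lambda)=O(n^{-2})$. By the maximum principle this bound also holds at $\lambda=-\omega_0$.

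Now take $\lambda=-\omega_0$ and $f=\chi e^{in\xi_1}$ in \eqref{eq:lap}. Since $\alpha(-\omega_0)=0$, the left-hand side is $O(n^{-1})$. The terms involving the profiles $f_i$ tend to zero, by the Cauchy--Schwarz inequality, the Riemann--Lebesgue lemma and dominated convergence. Let $\mathfrak m(E)$ denote the left-hand side of \eqref{eq:nec}. Estimating the remaining terms by the Cauchy--Schwarz inequality and letting $n\to\infty$, we get
$$
\|\chi\|_{L^2}^2\leq C\|\chi\|_{L^2}\Big(\int_\Omega|\chi|^2\dd\mathfrak m\Big)^{1/2},
$$
with $C$ independent of $\chi$. This gives \eqref{eq:nec} for compact sets, and then for Borel sets by regularity. Finally, the image of a path that is locally H\"older continuous with exponent greater than $1/d$ has Lebesgue measure zero.
\end{proof}

\subsection{Construction of the feedback}

\ \ \ The next lemma is used to verify the Hautus test when $d\geq2$.
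\begin{framed}
\begin{lemma}\label{lm:sard}
Let $d\geq2$ and let $p$ sweep $\Omega$. Suppose that $F\in C^\infty(\Omega\times\RR)$ is real analytic in $t$ and $\theta(t)F(p(t),t)=0$ for a.e.\ $t\in(0,T_0)$. Then $F=0$.
\end{lemma}
\end{framed}
\begin{proof}
We may assume that $F$ is real. We claim that $\theta(t)F_t(p(t),t)=0$ for a.e.\ $t\in(0,T_0)$. Suppose not. By the implicit function theorem, there are a smooth function $f$ on a ball in $\Omega$ and a set $E\subset(0,T_0)$ of positive measure on which $\theta>0$ and $t=f(p(t))$. By the theorems of Sard and Lusin, we may assume that $E$ is compact, that it contains no critical value of $f$, and that $p|_E$ is continuous. Then $\nabla f\neq0$ on the compact set $p(E)$, and each level set of $f$ meets $p(E)$ in at most one point. Since $d\geq2$, Fubini's theorem in local coordinates gives $|p(E)|=0$. By \eqref{eq:occ} we get $\int_E\theta^2\dd t=0$, a contradiction.

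Applying the claim repeatedly, we see that all time derivatives of $F$ vanish at $(p(t),t)$ for a.e.\ $t$ with $\theta(t)>0$. So $F(p(t),\cdot)=0$ for these $t$. By \eqref{eq:occ}, $F(\xi,\cdot)=0$ for a.e.\ $\xi\in\Omega$.
\end{proof}

We call $T_0$ \emph{nonresonant} if no two distinct points of $\sigma(A)$ differ by an integer multiple of $2\pi i/T_0$. By Proposition~\ref{pr:semi}(iii), all but countably many periods are nonresonant. We now present our first main result.

\begin{framed}
\begin{theorem}\label{th:stab}
Let Assumption~\ref{as:flow} hold and let $p$ be a Borel measurable path with period $T_0$. If $d=1$, suppose that $T_0$ is nonresonant. The following are equivalent.
\begin{itemize}
\item[(i)] The system \eqref{eq:pde} is open-loop $\omega$-stabilizable for some $\omega>\omega_0$.
\item[(ii)] The path $p$ sweeps $\Omega$, i.e.\ \eqref{eq:sweep} holds.
\item[(iii)] Problem~\ref{pb:stab} has a solution for every $\omega>0$.
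\end{itemize}
In (iii), $K_\omega$ can be chosen as the sum of a finite-rank operator and the operator that maps $(y,\zeta)$ to the function $s\mapsto-\theta(s)^2e^{-\omega_0s}\zeta_\Omega(p(s))$.
\end{theorem}
\end{framed}
\begin{proof}
Clearly (iii) implies (i). For a periodic path, the left-hand side of \eqref{eq:nec} is at most a constant times the occupation measure. So (i) implies (ii) by Proposition~\ref{pr:nec}.

Assume (ii). Write $M=\TT(T_0)$ and $\Phi=\Phi_{T_0}$. It suffices to find $\tilde K\in\Lscr(X,L^2(0,T_0))$ such that $M+\Phi\tilde K$ has spectral radius less than $e^{-\omega T_0}$. Indeed, $K_\omega=\theta\tilde K$ then gives the required decay at the times $kT_0$, and Proposition~\ref{pr:adm} bounds the state between these times.

Define $(K_0(y,\zeta))(s)=-\theta(s)e^{-\omega_0s}\zeta_\Omega(p(s))$. This operator is bounded by \eqref{eq:occ}. Let $M_0=M+\Phi K_0$. For $w^0=(0,b^0)$, Propositions~\ref{pr:semi}(i) and~\ref{pr:adm} show that $(\Phi^*w^0)(s)$ equals $\theta(s)e^{-\omega_0(T_0-s)}b^0_\Omega(p(s))$ up to a compact operator. Hence, by \eqref{eq:occ},
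$$
\langle\Phi K_0x,w^0\rangle_X=-e^{-\omega_0T_0}\langle\zeta_\Omega,b^0_\Omega\rangle_{L^2}+\langle\Kscr x,w^0\rangle_X\qquad\forall x=(y,\zeta)\in X,
$$
with $\Kscr$ compact. Since $L^2$ has finite codimension in $Z$, the operator $\Pi\Phi K_0+e^{-\omega_0T_0}\Pi$ is compact. By Proposition~\ref{pr:semi}(ii), $\Pi M_0$ is compact, and so is $M_0(I-\Pi)=M(I-\Pi)$. Therefore
$$
M_0^2=M_0\Pi M_0+M_0(I-\Pi)M_0
$$
is compact. The Riesz projection $P$ of $M_0$ for the part of its spectrum in $\{|\mu|\geq e^{-\omega T_0}\}$ thus has finite rank.

We verify the Hautus test for the pair $(M_0|_{PX},P\Phi)$. Suppose that $M_0^*w^0=\mu w^0$ with $\mu\neq0$, and that $\Phi^*w^0=0$. Then $M^*w^0=\mu w^0$, so $\varphi$ has the form given in Lemma~\ref{lm:basic}(ii). If $d\geq2$, then Lemma~\ref{lm:sard}, applied to $\varphi(\xi,T_0-t)$, gives $\varphi=0$. If $d=1$, then by nonresonance $\varphi$ consists of at most one term $e^{\lambda_kt}\varphi_k$. In this case $\theta(s)\varphi_k(p(s))=0$ for a.e.\ $s$, and $\varphi_k=0$ by \eqref{eq:occ}. In both cases $w^0=0$ by Lemma~\ref{lm:basic}(i).

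Hence there exists $K_1\in\Lscr(PX,L^2(0,T_0))$ such that $M_0|_{PX}+P\Phi K_1$ is nilpotent. Let $\tilde K=K_0+K_1P$. The operator $M+\Phi\tilde K$ is block triangular with respect to $X=PX\oplus(I-P)X$. Its diagonal blocks are this nilpotent operator and $M_0|_{(I-P)X}$. So its spectral radius is less than $e^{-\omega T_0}$.
\end{proof}

\section{Null controllability along a Peano curve}\label{sec:null}

\ \ \ We now solve Problem~\ref{pb:null}. Section~\ref{sec:peano} establishes two properties of the graph of a Peano curve. Section~\ref{sec:fast} uses them to observe the fast part of the adjoint state, and Section~\ref{sec:main} completes the proof.

\subsection{Propagation of smallness from the graph}\label{sec:peano}

\ \ \ Let $m=\max\{d,2\}$. Let $h:[-1,1]\to[-1,1]^m$ be continuous, with graph $\Gamma=\{(h(t),t)\mid t\in[-1,1]\}$. We call $h$ a \emph{self-similar Peano curve} if $h(\pm1)$ are vertices of the cube and, for some integer $\ell\geq2$,
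$$
\Gamma=\bigcup_{i=1}^{\ell^m}S_i(\Gamma),\qquad S_i(\xi,t)=\big(c_i+\ell^{-1}O_i\xi,\ s_i\pm\ell^{-m}t\big).
$$
Here the $O_i$ are signed permutation matrices, the $c_i$ enumerate the centres of the $\ell^m$ congruent subcubes of $[-1,1]^m$, and the $s_i$ enumerate the midpoints of the $\ell^m$ congruent subintervals of $[-1,1]$. Peano's curve ($\ell=3$) is an example in every dimension, and Hilbert's planar curve ($\ell=2$) is another, see \cite{Mi,Sa}.

Let $\mathcal S_k$ be the set of compositions of $k$ maps $S_i$. Each $S\in\mathcal S_k$ maps $[-1,1]^{m+1}$ onto a \emph{cell} $Q\times\Iscr$ of level $k$. We have $h(\Iscr)=Q$, and the graph of $h|_\Iscr$ is $S(\Gamma)$. It follows that $h$ is H\"older continuous with exponent $1/m$, that it maps null sets to null sets, and that it carries normalized length to normalized volume.

\begin{framed}
\begin{lemma}\label{lm:uniq}
Let $t\mapsto F(\cdot,t)$ be analytic near $[-1,1]$ with values in $H^1((-1,1)^m)$. If $F(h(t),t)=0$ for a.e.\ $t$, then $F=0$.
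\end{lemma}
\end{framed}
\begin{proof}
Regard $F$ as an $H^1$ function of $\xi=(\xi_1,\xi')$ with values in the Hilbert space of square integrable holomorphic functions on a small connected neighbourhood of $[-1,1]$. For a.e.\ $\xi'$, the segment $\Sigma=[-1,1]\times\{\xi'\}$ has three properties:
\begin{itemize}
\item it contains no vertex of the cube of any cell;
\item $F$ is continuous on $\Sigma$ with values in this space, after modification on a null set;
\item for a.e.\ $\xi\in\Sigma$, we have $F(\xi,t)=0$ whenever $h(t)=\xi$.
\end{itemize}
Fix such a segment and let $\Gamma_\Sigma=\{(\xi,t)\in\Gamma\mid\xi\in\Sigma\}$.

Let $Q\times\Iscr$ be a cell containing a given point of $\Gamma_\Sigma$. Then $Q\cap\Sigma$ has positive length, so the cell contains zeros of $F$ lying over $\Sigma$. Shrinking the cell and using continuity, we get $F=0$ on $\Gamma_\Sigma$. Next, $\Sigma$ crosses the common face of the cubes of two subcells $Q'\times\Iscr'$ and $Q''\times\Iscr''$ at some point $\xi$. Choose $t'\in\Iscr'$ and $t''\in\Iscr''$ with $h(t')=h(t'')=\xi$. Then $t'\neq t''$, since otherwise $t'$ would be an endpoint of $\Iscr'$ and $\xi$ would be a vertex. The difference quotient of $F(\xi,\cdot)$ between $t'$ and $t''$ is zero. Shrinking the cell again gives $F_t=0$ on $\Gamma_\Sigma$.

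By induction all time derivatives of $F$ vanish on $\Gamma_\Sigma$. Since $h$ is onto, $F(\xi,\cdot)=0$ for every $\xi\in\Sigma$.
\end{proof}

To make this quantitative we use three facts about plurisubharmonic functions $U$. First, $\sup_{\DD_r}U$ is a convex function of $\log r$ (the three circles theorem). Second, a sequence of such functions that is locally bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function $U\not\equiv-\infty$, see \cite[Theorem~4.1.9]{Ho}. Third, Siu's theorem \cite{Siu} states that for such a $U$ and $c>0$, the points $\varsigma$ at which the Lelong number $\lim_{r\to0}(\sup_{\varsigma+\DD_r}U)/\log r$ is at least $c$ form a proper complex analytic subset.

\begin{framed}
\begin{proposition}\label{pr:small}
There exist $R>2$ and $C>0$ such that every bounded holomorphic function $f$ on $\DD_R\subset\CC^{m+1}$ satisfies
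\begin{equation}\label{eq:small1}
\sup_{\DD_2}|f|^2\leq\sup_\Gamma|f|\ \sup_{\DD_R}|f|
\end{equation}
and, with $\vartheta=1/(m+2)$,
\begin{equation}\label{eq:small2}
\sup_{\DD_2}|f|\leq C\,\|f(h(\cdot),\cdot)\|_{L^2(-1,1)}^{\vartheta}\ \sup_{\DD_R}|f|^{1-\vartheta}.
\end{equation}
\end{proposition}
\end{framed}
\begin{proof}
We first show that, for some $R=\ell^{k_0}\geq4$, every $U=\log|f|$ with $f\not\equiv0$ satisfies
\begin{equation}\label{eq:onestep}
\sup_{\DD_2}U-\sup_{\Gamma+\DD_{R^{-m}}}U\leq\frac12\Big(\sup_{\DD_R}U-\sup_{\DD_2}U\Big).
\end{equation}
Suppose that this fails for every such $R$. A function violating it is nonconstant. After adding a constant and multiplying by a positive constant, we obtain plurisubharmonic functions $U_R$ with
$$
\sup_{\DD_2}U_R=0,\qquad\sup_{\DD_R}U_R=\log\frac R2,\qquad\sup_{\Gamma+\DD_{R^{-m}}}U_R\leq-\frac14\log R.
$$
The three circles theorem gives $U_R\leq\log(r/2)$ on $\DD_r$ for $2\leq r\leq R$. Since $\Gamma+\DD_1\subset\DD_2$, it also gives
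$$
U_R\leq\frac{\log r}{4m}\quad\text{on }\Gamma+\DD_r\qquad\text{for }R^{-m}\leq r\leq1.
$$
As $R\to\infty$, a subsequence converges in $L^1_{\rm loc}(\CC^{m+1})$ to a plurisubharmonic function $U\not\equiv-\infty$. This function satisfies the last bound for all $0<r\leq1$. Its Lelong number is therefore at least $1/(4m)$ at every point of $\Gamma$. By Siu's theorem, there is a nonzero holomorphic function $F$, defined on a ball about a point of $\Gamma$, that vanishes on $\Gamma$. For a suitable $S\in\mathcal S_k$ with $k$ large, $F\circ S$ is holomorphic on $\DD_2$ and vanishes on $\Gamma$. This contradicts Lemma~\ref{lm:uniq} and proves \eqref{eq:onestep}.

With this $R$ we have
$$
S(\DD_R)\subset\DD_2\quad\forall S\in\mathcal S_{k_0},\qquad\Gamma+\DD_{R^{-m}}\subset\bigcup_{S\in\mathcal S_{k_0}}S(\DD_2).
$$
Let $e_{-1}=\sup_{\DD_R}U$, and for $j\geq0$ let $e_j=\max_{S\in\mathcal S_{jk_0}}\sup_{S(\DD_2)}U$. Apply \eqref{eq:onestep} to $U\circ S$, where $S$ attains this maximum. The two inclusions give
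$$
e_j-e_{j+1}\leq\tfrac12(e_{j-1}-e_j)\qquad\forall j\geq0.
$$
Since $e_j\to\sup_\Gamma U$, summation yields $e_0-\sup_\Gamma U\leq e_{-1}-e_0$. This is \eqref{eq:small1}.

For \eqref{eq:small2}, normalize $\sup_{\DD_R}|f|=1$ and let $\varepsilon=\sup_\Gamma|f|$. By Cauchy's estimates, $t\mapsto f(h(t),t)$ is H\"older continuous with exponent $1/m$ and a fixed constant. Its modulus therefore exceeds $\varepsilon/2$ on an interval of length $c\varepsilon^m$, and its $L^2$ norm is at least $c\varepsilon^{(m+2)/2}$. Now use \eqref{eq:small1}.
\end{proof}

\subsection{Observation of the fast component}\label{sec:fast}

\ \ \ Choose $R_0$ with $\overline\Omega\subset(-R_0,R_0)^d$. For the rest of this section, $p$ is the $T_0$-periodic path given by
\begin{equation}\label{eq:path}
p(t)=R_0\,h(2t/T_0-1),\qquad0\leq t<T_0.
\end{equation}
When $d=1$ we keep only the first coordinate of $h$. We then apply Lemma~\ref{lm:uniq} and Proposition~\ref{pr:small} to functions that do not depend on the second coordinate. Any jumps of $p$ occur at the times $kT_0$, outside $\overline\Omega$. The occupation measure has a constant density, so we take $\theta$ to be a positive constant on $\{t\mid p(t)\in\Omega\}$.

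Fix $T>0$ such that $\xi_*=p(T)\in\Omega$ and $\nu$ is real analytic near $\xi_*$. Set
$$
q(t)=p(T-t),\qquad o(t)=\varphi(q(t),t).
$$
Then $\|\Phi_T^*w^0\|$ is a fixed multiple of $\|o\|_{L^2(0,T)}$.

By Proposition~\ref{pr:semi}(iii), the compact set $\sigma(A^*)\cap\{\Re\lambda\geq-\omega_0-2\}$ is separated from the rest of the spectrum. Let $X=X_s\oplus X_f$ be the corresponding Riesz decomposition. On the slow subspace $X_s$, the operator $A^*$ is bounded and $\TT^*$ extends to a group. On the fast subspace $X_f$, the spectral bound of $A^*$ is less than $-\omega_0-2$. So $e^{(\omega_0+2)t}\TT^*(t)$ is a bounded analytic semigroup on $X_f$.

\begin{framed}
\begin{proposition}\label{pr:fast}
For every sufficiently small $t_1>0$ there exists $C>0$ such that
$$
\|w(t_1)\|_X\leq C\big(\|o\|_{L^2(0,3t_1)}+\|w(2t_1)\|_X\big)\qquad\forall w^0\in X_f.
$$
\end{proposition}
\end{framed}
\begin{proof}
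Let $w^0\in X_f\setminus\{0\}$ and $N(t)=\|w(t)\|_X$. Then $N(t)\leq CN(s)$ for $s\leq t$, and $N(t)>0$ by analyticity.

\emph{Step 1: a heat equation without memory.} For functions that decay like $e^{-(\omega_0+2)t}$, the inverse of $\partial_t+\omega_0$ is
$$
(Jf)(t)=-\int_0^\infty e^{\omega_0s}f(t+s)\dd s.
$$
Thus \eqref{eq:b} gives $b=\beta\iota J(\Lambda^{-1}\varphi-a)$. Since $a(t)\in H^1$, it follows that $b_\Omega\in H^1$, $b=\iota b_\Omega$ and $G^*(\iota a+b)=\nu\cdot\nabla\varphi\in L^2$. By \eqref{eq:a}, $a(t)\in D(L)$, and then $b_\Omega(t),\varphi(t)\in D(L)$. The same argument applies to the time derivatives of $w$, and the exponential decay holds in the norm of $D(L)$. Applying $J$ to \eqref{eq:third} we obtain
$$
\varphi_t=\eta\Delta\varphi+(I-\beta J)\,\nu\cdot\nabla\varphi+\beta(I-\omega_0J)\varphi.
$$
Let $Y=L^2((0,\infty);e^{2(\omega_0+1)s}\mathrm ds)$, and define the $Y$-valued function $W(\xi,t)=\varphi(\xi,t+\cdot)$. The operator $J$ is bounded on $Y$. Hence
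\begin{equation}\label{eq:W}
W_t=\eta\Delta W+C_1(\nu\cdot\nabla W)+C_0W\ \text{ in }\Omega,\qquad\partial_{\mathbf n}W=0\ \text{ on }\partial\Omega,
\end{equation}
with fixed $C_0,C_1\in\Lscr(Y)$. By \eqref{eq:bO}, $b_\Omega(t)=\beta\int_0^\infty e^{\kappa s}(I-\Lambda^{-1})\varphi(t+s)\dd s$. Therefore
\begin{equation}\label{eq:NW}
N(t)\leq C\big(\|\varphi(t)\|_{L^2}+\|W(t)\|_{H^1(\Omega;Y)}\big).
\end{equation}

\emph{Step 2: holomorphic extension.} We claim that there exists $\rho>0$ with the following property. If $t_0\geq0$, $0<\tau\leq1$ and $t\geq t_0+\tau$, then $\varphi$ extends holomorphically to
$$
\mathcal U=(\xi_*+\DD_\rho)\times\{t'\in\CC\mid|t'-t|<\rho\tau\},\qquad\text{with}\quad\sup_{\mathcal U}|\varphi|\leq e^{C/\tau}N(t_0).
$$
Analyticity of the semigroup and Cauchy's estimates give
$$
\|\partial_t^kW(t')\|_{L^2(\Omega;Y)}\leq C\,k!\,(C/\tau)^kN(t_0)\qquad\text{for }|t'-t|<c\tau.
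$$
We add an elliptic variable $r\in(-1,1)$, in the manner of Landis and Oleinik \cite{LO}, by setting
$$
U(\xi,r)=\sum_{k\geq0}\frac{(-r^2/\eta)^k}{(2k)!}\,\partial_t^{k+1}W(\xi,t').
$$
The norm of $U$ in $L^2(\Omega\times(-1,1);Y)$ is at most $e^{C/\tau}N(t_0)$. By \eqref{eq:W},
$$
\eta(\Delta+\partial_r^2)U+C_1(\nu\cdot\nabla U)+C_0U=0.
$$
Lemma~\ref{lm:ell} extends $U(\cdot,0)=W_t(\cdot,t')$ to a fixed polydisc about $\xi_*$, with a bound of the same form. The extension map is linear and bounded, so the extension is also holomorphic in $t'$. Finally, $\varphi(\xi,t')=-\int_0^\infty\varphi_t(\xi,t'+s)\dd s$ is the value of a fixed bounded functional at $W_t(\xi,t')\in Y$. This proves the claim.

\emph{Step 3: smallness on a fixed cube.} Decrease $\rho$ so that $B=(\xi_*+\DD_{\rho/8})\cap\RR^d$ is relatively compact in $\Omega$. Let $t_1<\min\{1/2,T/3\}$ be so small that $q([0,3t_1])\subset B$. Take $0<t_0,\tau\leq t_1$ and $t\in[t_0+\tau,2t_1]$, and write
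$$
\Oscr=\|o\|_{L^2(0,3t_1)}+N(2t_1),\qquad\Mscr=N(t_0)+\Oscr.
$$
Fix a small $\varepsilon>0$, independent of $t_0$, $\tau$ and $t$. Choose a cell of the path $q$ whose time interval $\Iscr$ contains $t$ and satisfies $\ell^{-m}\varepsilon\tau\leq|\Iscr|\leq\varepsilon\tau$. Its cube has a half-side $r$ comparable to $(\varepsilon\tau)^{1/m}$. Let $S$ be the affine map that takes $\Gamma$ to the graph of $q|_\Iscr$. For $\varepsilon$ small enough, $\Iscr\subset(0,3t_1)$, $r<\rho/4$ and $S(\DD_R)\subset\mathcal U$. Also $S(\DD_2)\supset(q(t)+\DD_r)\times\{t\}$. Applying \eqref{eq:small2} to $\varphi\circ S$ gives
$$
\sup_{q(t)+\DD_r}|\varphi(\cdot,t)|\leq e^{C/\tau}\Mscr\,(\Oscr/\Mscr)^{\vartheta}.
$$
We now apply the three circles theorem in $\xi$, with centre $q(t)$ and radii $r$, $\rho/4$ and $\rho/2$. Its exponent is $\log2/\log(\rho/(2r))$. Since $\Oscr\leq\Mscr$, we obtain
\begin{equation}\label{eq:B}
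\sup_B|\varphi(\cdot,t)|\leq e^{C/\tau}\Mscr\,(\Oscr/\Mscr)^{\vartheta(\tau)},\qquad\vartheta(\tau)=\frac{c}{\log(1/\tau)}<1.
\end{equation}
For $t\geq2t_1$ we have $\|\varphi(t)\|_{L^2}\leq Ce^{-(\omega_0+2)t}\Oscr$. So $\|W(t_0+\tau)\|_{L^2(B;Y)}$ is also bounded by the right-hand side of \eqref{eq:B}, with a larger $C$.

\emph{Step 4: iteration.} By the definition of $W$, the norms $\|W(t)\|_{L^2(B;Y)}$ and $\|W(t)\|_{H^1(\Omega;Y)}$ are nonincreasing in $t$. Lemma~\ref{lm:carl}, applied to \eqref{eq:W} on $(t_0+\tau,t_0+2\tau)$, therefore gives
$$
\|W(t_0+7\tau/4)\|_{H^1(\Omega;Y)}\leq e^{C/\tau}\|W(t_0+\tau)\|_{L^2(B;Y)}.
$$
Integrating the square of \eqref{eq:NW} over $(t_0+7\tau/4,t_0+2\tau)$, we see that $\tau^{1/2}N(t_0+2\tau)$ is at most a constant times the left-hand side. Hence $N(t_0+2\tau)\leq e^{C/\tau}\Mscr(\Oscr/\Mscr)^{\vartheta(\tau)}$. In terms of $n(t)=\log(1+N(t)/\Oscr)$, this gives
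$$
n(t_0+2\tau)\leq C/\tau+(1-\vartheta(\tau))\,n(t_0).
$$
Take $t_0=t_1/(j+1)$ and $\tau=t_1/(2j(j+1))$. Then
$$
n(t_1/j)\leq Cj^2+\Big(1-\frac{c}{\log(j+2)}\Big)n\big(t_1/(j+1)\big)\qquad\forall j\geq1.
$$
The product of the first $j-1$ factors in parentheses is at most $e^{-c(j-1)/\log(j+2)}$. This tends to zero, and $n$ is bounded on $(0,t_1]$. Iteration therefore yields
$$
n(t_1)\leq C\sum_{j\geq1}j^2e^{-c(j-1)/\log(j+2)}<\infty.
$$
The bound does not depend on $w^0$, so $N(t_1)\leq C\Oscr$.
\end{proof}

\subsection{Driving the system to rest}\label{sec:main}

\ \ \ We now present our second main result.
\begin{framed}
\begin{theorem}\label{th:null}
Let Assumption~\ref{as:flow} hold, and let $\nu$ be real analytic on a nonempty open set $\Omega_0\subset\Omega$. Let $T_0>0$ be arbitrary and let $p$ be the path \eqref{eq:path} given by a self-similar Peano curve. Then Problem~\ref{pb:null} has a solution for every $T>2T_0$ with $p(T)\in\Omega_0$. In particular, it has a solution for every $T\geq3T_0$.
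\end{theorem}
\end{framed}
\begin{proof}
The path visits $\Omega_0$ during $(2T_0,3T_0)$, and the zero state is kept by the zero input. So it suffices to prove the first claim. Choose $t_1$ as in Proposition~\ref{pr:fast}, with $2T_0+2t_1<T$. We show that
\begin{equation}\label{eq:obs}
\|w(t_1)\|_X\leq C\|o\|_{L^2(0,T)}\qquad\forall w^0\in X.
\end{equation}
This implies $\|\TT^*(T)w^0\|\leq C\|\Phi_T^*w^0\|$. Hence $\TT(T)=-\Phi_T\tilde K$ for a bounded operator $\tilde K$, and $K=\theta\tilde K$ solves Problem~\ref{pb:null}.

\emph{Step 1: the estimate up to a compact term.} Split $w=w_s+w_f$ and $o=o_s+o_f$ according to $X=X_s\oplus X_f$. Since $\TT^*$ is a group on $X_s$, Proposition~\ref{pr:adm} gives
$$
\|w_s(t_1)\|_X+\|o_s\|_{L^2(0,T)}\leq C\|w_s(0)\|_X\leq C\|w(2t_1)\|_X.
$$
Applying Proposition~\ref{pr:fast} to $w_f$, with $o_f=o-o_s$, we get
\begin{equation}\label{eq:weak1}
\|w(t_1)\|_X\leq C\big(\|o\|_{L^2(0,T)}+\|w(2t_1)\|_X\big).
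\end{equation}
Write $w^1=w(t_1)=(a^1,b^1)$. Below, $\Kscr$ denotes a compact operator from $X$ into some Banach space, which may change from line to line. By Proposition~\ref{pr:semi}(ii), the map from $w^1$ to $\varphi(t)-e^{-\omega_0(t-t_1)}b^1_\Omega$ is compact into $C^1([2t_1,2t_1+T_0];L^2)$. Using \eqref{eq:occ} and \eqref{eq:trace} on this interval, we obtain
$$
\|b^1_\Omega\|_{L^2}\leq C\|o\|_{L^2(0,T)}+\|\Kscr w^1\|.
$$
The map $w^1\mapsto b^1-b^1_\Omega$ has finite rank, and $\TT^*(t_1)-e^{-\omega_0t_1}\Pi$ is compact. So a bound of the same form holds for $\|w(2t_1)\|_X$. By \eqref{eq:weak1},
\begin{equation}\label{eq:weak2}
\|w^1\|_X\leq C\|o\|_{L^2(0,T)}+\|\Kscr w^1\|.
\end{equation}

\emph{Step 2: removal of the compact term.} Suppose that \eqref{eq:obs} fails. Then there are solutions $w_n$ with $\|w_n(t_1)\|_X=1$ and $o_n\to0$ in $L^2(0,T)$. A subsequence of $w_n(t_1)$ converges weakly to some $w^1\in X$, and $w^1\neq0$ by \eqref{eq:weak2}. Let $\varphi(t)$, $t>t_1$, now correspond to the solution $\TT^*(t-t_1)w^1$. The observation on $(t_1,T)$ is a bounded linear function of the state at time $t_1$. Hence $\varphi(q(t),t)=0$ for a.e.\ $t\in(t_1,T)$.

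Consider
$$
\psi(t)=e^{\omega_0T_0}\varphi(t+T_0)-\varphi(t),\qquad t>t_1.
$$
The term $e^{-\omega_0(t-t_1)}b^1_\Omega$ cancels in this difference. By Proposition~\ref{pr:semi}(ii), $\psi$ is therefore analytic with values in $H^1$. Since $q$ is periodic, $\psi(q(t),t)=0$ for a.e.\ $t\in(t_1,T-T_0)$. This interval is longer than $T_0$, so it contains a complete traversal of the cube of every cell of sufficiently high level. Applying Lemma~\ref{lm:uniq} to the cells whose cubes lie in $\Omega$, and using analyticity in $t$, we conclude that $\psi=0$.

By Lemma~\ref{lm:basic}(i), $\TT^*(T_0)w^1=e^{-\omega_0T_0}w^1$. By Lemma~\ref{lm:basic}(ii), $\varphi$ is a finite sum of exponentials in $t$ with coefficients in $C^\infty(\Omega)$. So Lemma~\ref{lm:uniq} applies to $\varphi$ itself on the same cells and gives $\varphi=0$. Thus $w^1=0$ by Lemma~\ref{lm:basic}(i), a contradiction.
\end{proof}

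Since $T_0$ is arbitrary, the system can be brought to rest in any prescribed time. For $d\geq2$, the path \eqref{eq:path} is H\"older continuous with exponent $1/d$ on each period. Null controllability implies open-loop $\omega$-stabilizability for every $\omega$. So Proposition~\ref{pr:nec} shows that this exponent cannot be increased, even with several sources.

\section{Example}\label{sec:ex}

\ \ \ Consider case (b), with a source that moves back and forth at constant speed: $p(t)=|1-2t/T_0|$ for $0\leq t\leq T_0$. Its occupation density is the constant $T_0$, so $p$ sweeps $(0,1)$. We show that every period $T_0\leq\pi/\omega_0$ is nonresonant.

A nonreal point $\lambda\in\sigma(A)$ is an eigenvalue, and its eigenvector $(y,z)$ is also an eigenvector of the operator studied in \cite{SN}. So $\lambda$ is a root of one of the cubics in \cite[Theorem~3.1]{SN}. With $\mu=\lambda+\omega_0$, these equations read
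$$
\nu^2\Big(1-\frac\beta\mu\Big)^2+4\eta(\mu-\omega_0)\Big(1-\frac\beta\mu\Big)=-4\pi^2j^2\eta^2,\qquad j=1,2,\dots
$$
Taking imaginary parts and multiplying by $|\mu|^2/\Im\mu$ gives
$$
4\eta\big(|\mu|^2-\omega_0\beta\big)=2\nu^2\beta\Big(\frac{\beta\Re\mu}{|\mu|^2}-1\Big).
$$
The right-hand side is nonpositive when $|\mu|\geq\beta$. Hence $|\mu|^2\leq\omega_0\beta<\omega_0^2$ in all cases, and $|\Im\lambda|<\omega_0$. This proves the claim.

By Theorem~\ref{th:stab}, a source moving at any fixed speed of at least $2\omega_0/\pi$ achieves every decay rate. The feedback has the form
$$
u(kT_0+s)=-\frac{e^{-\omega_0s}}{T_0}\Big[y+\frac\eta\gamma(z-z_{\xi\xi})\Big]\big(p(s),kT_0\big)+\big(K'_\omega x(kT_0)\big)(s),
$$
where $K'_\omega$ has finite rank. Only $K'_\omega$ depends on $\omega$. The example in \cite{SN} has $\eta=\kappa=0.01$ and $\nu=\gamma=1$, so a fixed actuator cannot exceed the rate $\omega_0=100.01$. A point source with period $T_0=0.03$ attains all rates. If its path omits any subinterval, then the bound $100.01$ applies again, by Proposition~\ref{pr:nec}.

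\section{Conclusion}\label{sec:con}

\ \ \ The bound $\omega_0$ holds for any finite family of actuators whose profiles are bounded in $L^1$, but one moving point source can remove it. Under Assumption~\ref{as:flow}, and for nonresonant periods when $d=1$, the sweeping condition \eqref{eq:sweep} characterizes the periodic paths that do so. Along a self-similar Peano curve the system can be brought exactly to rest, provided that the velocity field is analytic near one point.

Our feedback laws are of sampled-data type. They act on states with $z\in H^2$, whereas \cite{SN} allows $z\in H^1$. We have not determined the minimal time in Theorem~\ref{th:null}, nor whether the constant speed path of Section~\ref{sec:ex} gives null controllability. Kernels other than a single exponential are also not treated here.

\appendix
\section{Appendix}

\ \ \ The two lemmas below are used in the proof of Proposition~\ref{pr:fast}. In both, $Y$ is a separable Hilbert space and $C_0,C_1\in\Lscr(Y)$.

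\begin{framed}
\begin{lemma}\label{lm:carl}
Let $B\subset\Omega$ be open and nonempty. There exists $C>0$ such that, for $0<\tau\leq1$, every solution $W\in C^1([0,\tau];H^2(\Omega;Y))$ of \eqref{eq:W} satisfies
$$
\int_{\tau/4}^{3\tau/4}\|W(t)\|_{H^1(\Omega;Y)}^2\dd t\leq e^{C/\tau}\int_0^\tau\|W(t)\|_{L^2(B;Y)}^2\dd t.
$$
\end{lemma}
\end{framed}
\begin{proof}
We use the global Carleman estimate with Neumann boundary conditions, see \cite{FI} and \cite[Theorem~1]{FGGP}. There are a positive function $\alpha\in C^2(\overline\Omega)$ and constants $C,s_0$, all independent of $\tau\leq1$, with the following property. If $s\geq s_0$, $\phi(t)=s\tau/(t(\tau-t))$ and $f$ is a scalar function of the above regularity with $\partial_{\mathbf n}f=0$, then
\begin{align*}
\int_0^\tau\!\!\int_\Omega e^{-2\phi\alpha}\big(\phi|\nabla f|^2+\phi^3|f|^2\big)\leq{}&C\int_0^\tau\!\!\int_\Omega e^{-2\phi\alpha}|f_t-\eta\Delta f|^2\\
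&+C\int_0^\tau\!\!\int_Be^{-2\phi\alpha}\phi^3|f|^2.
\end{align*}
Apply this to the coordinates of $W$ in an orthonormal basis of $Y$ and add. By \eqref{eq:W}, $\|W_t-\eta\Delta W\|_Y\leq C(\|\nabla W\|_Y+\|W\|_Y)$ pointwise. Since $\phi\geq4s$, the first term on the right is absorbed by the left-hand side for a fixed large $s$. To finish, note that $e^{-2\phi\alpha}\phi^3$ is bounded and that $\phi\leq C/\tau$ on $(\tau/4,3\tau/4)$.
\end{proof}

\begin{framed}
\begin{lemma}\label{lm:ell}
Let $\nu$ be real analytic near $\xi_*\in\Omega$. There exist $\rho,C>0$ such that every solution $U\in L^2(\Omega\times(-1,1);Y)$ of
$$
\eta(\Delta+\partial_r^2)U+C_1(\nu\cdot\nabla U)+C_0U=0
$$
extends holomorphically to $(\xi_*,0)+\DD_\rho$ and is bounded there by $C\|U\|_{L^2}$.
\end{lemma}
\end{framed}
\begin{proof}
We follow the nested ball argument of \cite{MN}. Let $B_s$ denote the ball of radius $s$ in $\RR^{d+1}$, and let $\Delta$ and $\nabla$ now act in all $d+1$ variables. After a translation and a dilation, $\Delta U=\sum_{|\alpha|\leq1}M_\alpha\partial^\alpha U$ in $B_2$. Here the derivatives of order $k$ of the operator-valued coefficients $M_\alpha$ are bounded by $Ck!$. By interior elliptic regularity, $U$ is smooth and $\sup_{B_1}\|U\|_Y\leq C\|U\|_{L^2}$. Define the finite numbers
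$$
E_k=\sup_{0<s<1}\frac{(1-s)^k}{k!}\max_{|\alpha|=k}\sup_{B_s}\|\partial^\alpha U\|_Y.
$$
The gradient estimate for Poisson's equation,
$$
\sup_{B_s}\|\nabla f\|\leq C\delta^{-1}\sup_{B_{s+\delta}}\|f\|+C\delta\sup_{B_{s+\delta}}\|\Delta f\|,
$$
holds for $Y$-valued functions, as one sees by pairing with unit vectors. Apply it to $f=\partial^\alpha U$ with $|\alpha|=k$ and $\delta=\varepsilon(1-s)/(k+1)$, where $0<\varepsilon\leq1/2$. Then $(1-s-\delta)^{-k-1}\leq2(1-s)^{-k-1}$, and Leibniz's rule gives
$$
\sup_{B_{s+\delta}}\|\partial^\alpha\Delta U\|_Y\leq C(k+1)!\,(1-s)^{-k-1}\sum_{j\leq k+1}E_j.
$$
Hence $E_{k+1}\leq C\varepsilon^{-1}E_k+C\varepsilon\sum_{j\leq k+1}E_j$. For a fixed small $\varepsilon$ we get $E_{k+1}\leq C\sum_{j\leq k}E_j$, and so $E_k\leq(1+C)^kE_0$. The Taylor series of $U$ at the origin then provides the required extension.
\end{proof}

\end{document}
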